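# Model Shaping on a Rough Wall: The Exact Friction Threshold for High-Gain Admittance Control of a Planar Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passivity-based admittance controller of Kim et al. hides an unknown robot and payload from the operator: as the gain grows, the motion approaches that of a nominal model. This paper asks whether they stay hidden when the robot touches a wall. The wall is flat and rigid, with Coulomb friction and perfectly inelastic impacts. For a nonlinear robot with two degrees of freedom, an explicit friction threshold decides the answer. Below it, every motion converges on bounded time intervals to a contact model that does not contain the real inertia, with an error at most proportional to the inverse gain. Above it, there are initial states from which the robot hops, and the limit obeys a different friction law, whose coefficient is set by the hidden inertia. Wherever the Painlevé coefficient is finite, the local threshold lies strictly between that coefficient and half of it. In any dimension, convergence is proved for small friction, and failure is shown to begin below any finite Painlevé coefficient.

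## I. Introduction

A powered exoskeleton that carries heavy parts must also put them down, press them against fixtures, and slide them into place. Kim et al. [1] designed an admittance controller for such a robot, with a force sensor at the handle and none at the tool. Their controller has the *model shaping* (MS) property: as the gain $K$ tends to infinity, the unknown dynamics disappears from the motion, with an error of order $1/K$.

Two difficulties arise when the tool meets a rigid wall. First, the wall force grows with $K$, so it is no longer a bounded disturbance. Second, the fast dynamics now contains lift-off, impacts and friction, and it need not settle. Passivity bounds the energy, but does not say which motion results.

This paper shows that a planar robot remains hidden when the friction coefficient is below a *hopping coefficient* $\mu_H$ all along the wall, and that it does not when the coefficient exceeds $\mu_H$ somewhere. The natural guess for the threshold is the Painlevé coefficient $\mu_P$, beyond which a sliding contact force accelerates the tool into the wall. The true value is smaller. It is obtained from the formula for $\mu_P$ by replacing the condition number $\kappa$ of the inertia matrix by

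$$\tilde\kappa=\max_{r>0}\frac{h(\kappa r)}{h(r)},\qquad h(r)=\frac{r}{1-e^{-r}}-1 .$$

Section II states the problem and reviews earlier work. Section III introduces the contact model and a motion that violates it. The results are stated in Section IV and proved in Section V. Section VI draws consequences for payload handling, and Section VII concludes.

## II. Problem Statement and Related Work

### A. Problem Statement

Let $q=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ be the tool position, with $d\ge2$ and the wall at $y=0$. Subscripts $x$ and $y$ denote tangential and normal blocks. Write $w=\dot q$ and $u=w_x$. With $K=1/\epsilon$, the task-space closed loop of [1] is

$$M(q)\,dw+\Gamma(q,w)w\,dt=(f_a+f_h+f_d)\,dt+dR,\tag{1}$$

$$M_n(q)\ddot q_n+(\Gamma_n(q,w)+D_n)\dot q_n=f_h-\epsilon f_a,\tag{2}$$

$$f_a=(\xi-w)/\epsilon,\qquad \xi=\dot q_n+K_P(q_n-q).\tag{3}$$

The real inertia $M$, which includes the payload, and the nominal inertia $M_n$ are smooth and symmetric, with eigenvalues in $[m_1,m_2]\subset(0,\infty)$. The Christoffel matrices $\Gamma,\Gamma_n$ are linear in $w$, and $\dot M-2\Gamma$ and $\dot M_n-2\Gamma_n$ are skew-symmetric. Also $D_n\succeq0$, and $K_P\succ0$ is diagonal. The operator force $f_h(t)$ and the disturbance $f_d(t,q,w)$ are bounded, measurable in $t$, and Lipschitz in the state. The initial state and the horizon $t_f$ do not depend on $\epsilon$.

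We call $\xi$ the *command*, and put $p=-\xi_y$ and $W=M^{-1}$.

The wall follows Moreau's inelastic law [2]. A *motion* has a right-continuous velocity of bounded variation and satisfies, with $Z=\{t:y(t)=0\}$,

$$y\ge0,\qquad w_y=0\ \text{ on }Z,\qquad dR=(-\mu\varsigma,1)\,dN.\tag{4}$$

Here $N$ is a nonnegative measure on $(0,t_f]$ concentrated on $Z$, $|\varsigma|\le1$, and $\varsigma=u/|u|$ when $u\neq0$. Accumulating impacts are allowed. Existence of motions is a separate question, studied in [3]. Our convergence theorem covers every motion, and our counterexamples are constructed directly.

The questions are:

- whether the motions have a limit as $\epsilon\to0$ that is independent of $M$;
- whether the error is still $O(\epsilon)$;
- what the robot does otherwise.

### B. Related Work

The two-time-scale analysis and performance estimate of [1] include the environmental force in a disturbance that is treated as slow and bounded. Wall contact is examined there separately, through the wall-sticking effect in one direction.

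The Painlevé paradox is analyzed in [4] and surveyed in [5]. It has been connected to the bouncing of manipulators [6]. Closest to our negative result is the frictional impact oscillator of Leine, Brogliato and Nijmeijer [7], where periodic motions with flight, stick and slip can arise subcritically. Reverse chatter can also occur outside the Painlevé regime [8], and simulations show that small jumps reduce apparent friction [9]. These phenomena are therefore known. What is added here is a closed-form threshold, a proof that it governs all motions, and the limit law of the hopping motions.

On the positive side, Halm and Posa [10] model a velocity-controlled manipulator by balancing contact forces against feedback forces. Our contact model has that structure, but they assume that inertia is negligible. Cho and Barber [11] compare dynamic and quasi-static solutions for an elastically supported particle. Gidoni and Riva [12] prove a vanishing-inertia theorem for dissipation prescribed in time, which excludes coupling to an unknown normal force. To our knowledge, no earlier result gives the exact range of validity of an inertia-free model with anisotropic inertia, lift-off, impacts and Coulomb friction.

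## III. Inertia-Free Contact Model

Dropping the inertia from (1) suggests

$$\dot q=F(y,\xi)=\begin{cases}(u^*,0),& y=0\text{ and }p>0,\\ \xi,&\text{otherwise,}\end{cases}\tag{5}$$

where $u^*$ minimizes

$$\Phi(u)=\tfrac12|u-\xi_x|^2+\mu p|u|.\tag{6}$$

Thus $u^*$ is $\xi_x$ shortened by $\mu p$, or zero if $|\xi_x|\le\mu p$.

The *contact model* consists of (5), the constraint $y\geq0$, and (2) with $\epsilon f_a=\xi-\dot q$. It contains neither $M$ nor $f_d$. In free space with $q_n(0)=q(0)$ it is the nominal model of [1]. It has a unique solution $q^0$ with given initial $q,q_n,\dot q_n$ (Section V-C).

**Definition 1.** The closed loop has the *MS property in contact* if, for all forces, initial states and horizons as above, every family of motions converges uniformly to $q^0$ as $\epsilon\to0$.

*Motivating example:* Freeze $M$ and $\xi$, neglect the bounded forces, and release the robot from rest on the wall. In the fast time $\sigma=t/\epsilon$, its free flight and scaled height $Y=y/\epsilon$ are

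$$w=(I-e^{-\sigma W})\xi,\qquad Y=\sigma\,[(I-\phi(\sigma W))\xi]_y,\qquad \phi(r)=\frac{1-e^{-r}}r.\tag{7}$$

The initial acceleration $W\xi$ can point away from the wall even though $\xi$ points into it. Suppose that the robot lands at $\sigma=T$. The mean of $\xi-w$ over the flight is $\bar s=\phi(TW)\xi$, and $\bar s_y=-p$. The impulse that stops the robot is $-Mw(T)=-T\bar s$. If $|\bar s_x|<\mu p$, the wall can supply this impulse, and the cycle repeats. A higher gain makes the hops shorter, but leaves their mean velocity $\xi-\bar s$ unchanged. ∎

## IV. Model Shaping in Contact

### A. Preliminaries

Call $(q,\xi)$, with $y=0$, a *hopping pair* if (7) satisfies the following: $Y''(0)>0$, the function $Y$ has a first positive zero $T$ with $Y'(T)<0$, and $|\bar s_x|<\mu p$. These pairs form an open set $\mathcal H$, on which $T$ is smooth. The *hopping model* replaces (5) by

$$\dot q=G(q,\xi)=\xi-\phi(TW)\xi,\qquad (q,\xi)\in\mathcal H.\tag{8}$$

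The Painlevé coefficient is $\mu_P=W_{yy}/|W_{xy}|$. Note that $h=1/\phi-1$. For $d=2$, define

$$H=h(TW),\qquad \mu_T=\frac{H_{yy}}{|H_{xy}|},\qquad \mu_H=\inf_{T>0}\mu_T,\qquad \mu_*=\inf_x\mu_H(M(x,0)).\tag{9}$$

A ratio with zero denominator is $+\infty$.

**Lemma 1.** Let $d=2$.

(a) $TW_{yy}/2<H_{yy}<TW_{yy}$, and $H_{xy}=\beta TW_{xy}$ with $1/2<\beta<1$.

(b) Let $W_{xy}\ne0$, and let $\alpha\in(0,\pi/2)$ be the angle between the wall normal and the heavier principal axis of $M$. Then

$$\mu_P=\tan\alpha+\frac{2}{(\kappa-1)\sin2\alpha},\qquad \mu_H=\tan\alpha+\frac{2}{(\tilde\kappa-1)\sin2\alpha}.\tag{10}$$

Moreover, $\kappa<\tilde\kappa<2\kappa$ and $\mu_P/2<\mu_H\le\mu_T<\mu_P$.

(c) Let $W_{xy}>0$. Every command with $\xi_x>\mu_Pp>0$ has a landing time $T$, with $\bar s_x=\mu_Tp$, and every $T>0$ occurs. The hopping pairs are given by exactly those of these commands for which $\mu_T<\mu$.

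*Proof.* Write $h(r)=r/2+(r/2)\coth(r/2)-1$. Since $(r\coth r)''=2(r\coth r-1)/\sinh^2r>0$, the function $h$ is strictly convex. Also $h(0)=0$, and $h'$ increases from $1/2$ to $1$. This gives (a), with $\beta$ a divided difference of $h$.

A matrix with the axes of $W$ and eigenvalue ratio $r>1$ has $yy$-to-$xy$ ratio $(\cos^2\alpha+r\sin^2\alpha)/((r-1)\sin\alpha\cos\alpha)$ in absolute value. This decreases in $r$. The eigenvalue ratio of $H$ lies in $(\kappa,2\kappa)$ and tends to $\kappa$ as $T\to0$ or $T\to\infty$, so its maximum $\tilde\kappa$ is attained. With (a), this proves (b).

For (c), let $p>0$. Then $Y'$ is $-p$ plus two decaying exponentials, so it has at most two real zeros, counted with multiplicity. One is $\sigma=0$. The condition $Y''(0)>0$ reads $\xi_x>\mu_Pp$. Under it, $Y$ rises and then falls strictly to $-\infty$. Since $\xi=(I+H)\bar s$, the landing condition is $(H\bar s)_y=0$, that is, $\bar s_x=\mu_Tp$.

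Conversely, given $T$, take $\xi=(I+H)(\mu_T,-1)$. Then $p=1$ and $Y(T)=0$. Rolle's theorem puts the second zero of $Y'$ in $(0,T)$. Both zeros are simple and $Y'\to-1$, so $Y''(0)>0$. ∎

### B. Main results

The first theorem extends the $1/K$ estimate of [1] through impacts, sticking, sliding and release.

**Theorem 1 (Performance limit in contact).** There is $\mu_0=\mu_0(d,m_1,m_2)>0$ with the following property. Assume either

(A) $d=2$ and $\mu<\mu_*$, or

(B) $d$ is arbitrary and $\mu\le\mu_0$.

Then, for small $\epsilon$, every motion satisfies

$$\sup_{[0,t_f]}|q-q^0|+\int_0^{t_f}|\dot q-\dot q^0|\,dt\le C\epsilon,\tag{11}$$

where $C$ is independent of $\epsilon$ and of the motion.

*Proof.* See Sections V-A to V-C. ∎

**Theorem 2 (Hopping limit).** Let a solution $q^H$ of the hopping model remain in $\mathcal H$ on $[0,t_f]$. Start (1)–(4) with the same $q,q_n,\dot q_n$ and with $w(0)=0$. For small $\epsilon$, there is a motion made of flights of duration $\epsilon T+O(\epsilon^2)$, separated by impacts that stop the robot, and $\sup|q-q^H|=O(\epsilon)$. If $d=2$ and $|\xi_x|>\mu p$ along $q^H$, this is the only motion.

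*Proof.* See Section V-D. ∎

In the plane with $W_{xy}>0$, the hopping model reads $\dot x=\xi_x-\mu_Tp$. The robot appears to slide with friction coefficient $\mu_T$. Within $\mathcal H$, this number depends on the inertia and the direction of the command, and not on $\mu$.

**Theorem 3 (MS property in contact).**

(a) For $d=2$, the property holds if $\mu<\mu_*$ and fails if $\mu>\mu_*$. The failure occurs for initial states whose motion is unique.

(b) For any $d$, the property holds if $\mu\le\mu_0$. If $\mu_P<\infty$ at some point of the wall, there is $\hat\mu<\mu_P$ such that it fails for all $\mu>\hat\mu$.

*Proof.* See Section V-E. ∎

**Remark 1.** A planar robot with isotropic inertia has $\mu_*=\infty$. The contact model is therefore the only candidate for a limit independent of $M$, and a different choice in Definition 1 cannot remove the failure in (a).

## V. Theoretical Derivation

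### A. Fast dynamics

The measure $d(\frac12w^\top Mw)$ is at most $w^\top M\,dw+\frac12w^\top\dot Mw\,dt$, and $w^\top dR\le0$. With $e=q_n-q$, the storage function

$$V=\tfrac\epsilon2w^\top Mw+\tfrac12\dot q_n^\top M_n\dot q_n+\tfrac12e^\top K_Pe$$

therefore satisfies

$$dV\le\big(-|\dot e|^2+\dot q_n^\top f_h+\epsilon w^\top(f_h+f_d)\big)dt\le C(1+V)\,dt.$$

Hence $q,q_n,\dot q_n,\xi$ are bounded uniformly in $\epsilon\le1$. Next, $\epsilon\,d(\frac12w^\top Mw)\le(-|w|^2+C|w|)dt$ bounds $w$, and (2) then bounds $\dot\xi$.

Put $s=\xi-w$, and let a prime denote $d/d\sigma$. We have

$$M\,ds=(-s+O(\delta))\,d\sigma-dR,\qquad Y'=w_y=-p-s_y.\tag{12}$$

Here $\delta=L\epsilon$, with $L$ so large that the remainder in (12), $|\xi'|$, and $\|M'\|(1+\sup|s|+\sup|\xi|)$ are all at most $\delta$.

Assume (A) or (B), with $\mu_0\le m_1/(2m_2)$. Until the end of Section V-B, constants depend only on $d,m_1,m_2$, and in case (A) on $\mu,\mu_*$. At contact times,

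$$W_{yy}-\mu|W_{xy}|\ge c,\qquad v^\top(M_{xx}+\mu\varsigma M_{yx})v\ge c|v|^2\quad\text{for all }v.\tag{13}$$

In case (A), this follows from $M_{xx}/|M_{xy}|=\mu_P\ge\mu_*$. We record four facts.

*Flight.* If there is no contact in $(a,\sigma]$, then

$$|s(\sigma)|\le e^{-c(\sigma-a)}|s(a)|+C\delta.\tag{14}$$

*Impulses.* From $dw_y=((Ws)_y+O(\delta))d\sigma+(W\,dR)_y$ and (13),

$$N((a,b])\le C|w_y(b)-w_y(a)|+C\int_a^b(|s|+\delta)\,d\sigma.\tag{15}$$

In particular, the jump of $s$ at $b$ is at most $C|w_y(b^-)|$.

*Contact.* Taking $a,b\in Z$ in (15) shows that $\theta=s_x|_Z$ is Lipschitz. On $Z$ we have $s_y=-p$. Let $\lambda\ge0$ be the density of the absolutely continuous part of $N$. A function of bounded variation is differentiable almost everywhere, so (12) gives, almost everywhere on $Z$,

$$M_{xx}\theta'=-\theta+\mu\varsigma\lambda+O(\delta),\qquad M_{yx}\theta'=p-\lambda+O(\delta).\tag{16}$$

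*Lift-off.* For a suitable $C_0$, a contact time at which

$$W_{yx}\theta<W_{yy}p-C_0\delta\tag{17}$$

has a right neighborhood contained in $Z$. Indeed, right-continuity keeps the free normal acceleration negative there, so no flight can start.

Two further relations hold in case (A). For $k=\pm1$, put $g_k=M_{xx}+k\mu M_{xy}\in[c,C]$. Combining the equations (16) with weights $k$ and $\mu$ gives

$$g_k\,(k\theta)'\le-k\theta+\mu p+C\delta.\tag{18}$$

A *hop* is a flight $(a,b)$ between two contact times. Suppose its length $T$ is at most a fixed constant. Evaluate $W$ and $p$ at $a$, and let $\bar s$ be the mean of $s$ over the hop. Since $s(a+\tau)=e^{-\tau W}s(a)+O(\delta\tau)$, we have $s(a)=(I+H)\bar s+O(\delta T)$. Also $s_y(a)=-p$, and $Y(a)=Y(b)$ gives $\bar s_y=-p+O(\delta T)$. Therefore

$$H_{xy}\bar s_x=H_{yy}p+O(\delta T).\tag{19}$$

### B. Hopping ends below the threshold

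For a small $\eta>0$, to be fixed below, take $\epsilon$ so small that $\delta\le\eta$. Define

$$\omega_0=\delta/\eta+|s(0)|e^{-\eta\sigma},\qquad \omega=\omega_0+|p|.$$

Then $|\omega'|\le\eta\omega$ and $\delta\le\eta\omega_0$.

**Lemma 2.** If $\eta$ and $\mu_0$ are small, then $|s|\le C\omega$, with $C$ independent of $\eta$.

*Proof. Case (A).* By (14), it suffices to bound $f=|\theta|/\omega$ on $Z$. At the first contact time, (14) and (15) give $f\le C$. Across any hop they give $f(b)\le Ce^{-cT/2}f(a)+C$. Fix $T_0$ so that this is at most $f(a)/2+C$ when $T\ge T_0$.

For $T\le T_0$, (19) and Lemma 1(a) imply

$$w_y(b^-)=T(W_{xy}\bar s_x-W_{yy}p)+O(\delta T)=O(T\omega(a)).$$

Hence $\theta(b)=(e^{-TW})_{xx}\theta(a)+O(T\omega(a))$, and so $f(b)\le e^{-cT/2}f(a)+CT$.

In both cases $f(b)\le\max(f(a),B)$ for a large constant $B$. After enlarging $B$, (18) gives $f'\le0$ almost everywhere on $Z\cap\{f>B\}$. Extend $\max(f,B)$ linearly across the hops. The extension is Lipschitz and has nonpositive derivative almost everywhere, which proves the bound.

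*Case (B).* Let $B=\max(1,\sup|s|/\omega)$, which is finite, and let $E=\frac12s^\top Ms$. By (12),

$$dE\le(-cE+C\delta^2)\,d\sigma+(1+\mu B)\,\omega\,dN.$$

By (15), an interval of length at most one has $N$-measure at most $CB\omega$. Integrate against the exponential kernel, with $\eta$ small compared with $c$. This gives $B^2\le C(1+B+\mu B^2)$, which bounds $B$ when $\mu_0\le1/(2C)$. ∎

**Lemma 3.** If $\eta$ and $\mu_0$ are small, there is a constant $S$ with the following property. Let $J$ be a closed interval on which $|p|\ge\omega_0$, with first contact time $a_0$. At all times of $J$ after $a_0+S$, the robot is in flight if $p<0$ and in contact if $p>0$.

*Proof.* On $J$ we have $|s|\le C|p|$ and $|p'|\le\delta\le\eta|p|$. We choose $S$ large and then $\eta S$ small. Thus $|p|$ changes by less than a factor of two over a length $S$, and the constants below do not depend on $S$.

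First let $p<0$ and $b\in Z\cap J$. Since $Y(a_0)=Y(b)$, the integrals of $s_y$ and $|p|$ over $[a_0,b]$ agree. The normal component of (12) gives

$$\tfrac12\int_{a_0}^b|p|\,d\sigma\le(Ms)_y(a_0)-(Ms)_y(b)\le C\max(|p(a_0)|,|p(b)|).$$

For large $S$, this excludes $b\ge a_0+S$.

Now let $p>0$, and put $p_0=p(a_0)$. We may assume that the window $[a_0,a_0+S]$ lies in $J$. By (14), a flight in the window has height at most $Cp_0-\tau p_0/4$ after time $\tau$. Its length is therefore at most a constant $T_1$, and $Y\le Cp_0$.

*Case (A).* Fix $\mu'\in(\mu,\mu_*)$. If (17) fails at a contact time, then $W_{xy}\theta\ge(1-C\eta)W_{yy}p$. This implies

$$|W_{xy}|\ge c,\qquad \operatorname{sgn}(W_{xy})\,\theta>\mu'p.$$

Since $W$ varies by $O(\eta S)$ in the window, the sign is the same at all such times. Reflect $x$ so that it is positive. Then (17) holds at every contact time in the window with $\theta\le\mu'p$, and every hop in the window starts with $W_{xy}>0$.

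For such a hop, (19) and the definition of $\mu_*$ give $\bar s_x\ge\mu'p$. Integrate (12) over $(a,b]$ against the vector $(1,\mu)$. Since $(1,\mu)\cdot dR\ge0$,

$$g_1\,(\theta(b)-\theta(a))\le-T(\bar s_x-\mu p)+C\delta T\le-cTp_0.\tag{20}$$

By (18), also $\theta'\le-cp_0$ at almost every contact time with $\theta\ge\mu'p$. Thus $\theta$, interpolated linearly across the hops, decreases at rate at least $cp_0$ until the first contact time with $\theta\le\mu'p$. Since $|\theta|\le Cp_0$ and flights last at most $T_1$, this takes bounded time.

In contact, (18) shows that $k\theta/p$ decreases at a uniform rate wherever it is at least $\mu'$. With $k=1$, both $\theta\le\mu'p$ and contact persist in the window. With $k=-1$, the set $|\theta|\le\mu'p$ is reached after another bounded time, hence within the window if $S$ is large. On this set (17) holds for either sign of $W_{xy}$. The set is therefore invariant, and contact persists, for the rest of $J$.

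*Case (B).* Put $z=(s_x,-w_y)$. From (12),

$$d\big(\tfrac12z^\top Mz+pY\big)\le(-|z|^2+C\eta p_0^2)\,d\sigma+\mu|\theta|\,dN.$$

By (15), the integral of $|z|^2$ over the window is at most $Cp_0^2(1+(\mu+\eta)S)$.

Choose $\gamma>0$ so that $\theta^\top M_{xx}\theta\le\gamma p^2$ implies (17). Suppose this inequality fails at every contact time in the window. In flight $|z'|\le Cp_0$, and flights last at most $T_1$. So $|z|\ge cp_0$ on $Z$ and on a fixed fraction of each flight. The integral is then at least $cp_0^2S$, which is a contradiction for large $S$ and small $\mu_0,\eta$.

Finally, in persistent contact (15) gives $\lambda\le Cp$, and (16) gives

$$\tfrac12(\theta^\top M_{xx}\theta)'\le-|\theta|^2+C(\mu+\eta)p|\theta|.$$

For small $\mu_0,\eta$, the inequality $\theta^\top M_{xx}\theta\le\gamma p^2$ therefore persists in $J$, and so does contact. ∎

### C. Performance limit (Proof of Theorem 1)

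Fix $\eta$ as above, and let $\rho=w-F(y,\xi)$. We first show that

$$\int_0^{t_f}|\rho|\,dt=O(\epsilon).\tag{21}$$

Lemma 2 gives $|\rho|\le C\omega$ everywhere. In flight, $|\rho|=|s|$ obeys (14). In persistent contact with $p>0$, eliminating $\lambda$ from (16) gives

$$(M_{xx}+\mu\varsigma M_{yx})u'=-\zeta+O(\delta),\qquad \zeta=u-\xi_x+\mu p\varsigma\in\partial\Phi(u).$$

Let $Q=\Phi(u)-\Phi(u^*)$. Strong convexity gives $|u-u^*|^2\le2Q\le|\zeta|^2$. By (13) and the envelope theorem,

$$Q'\le-c|\zeta|^2+C\delta|\zeta|+C\delta|u-u^*|\le-c'Q+C\delta^2.$$

So $|\rho|=|u-u^*|$ also decays exponentially to $O(\delta)$.

Let $J$ be a component of $\{|p|>\omega_0\}$. By Lemma 3, it consists of at most three pieces: a flight, an interval of length at most $S$, and an interval of flight or persistent contact. Hence

$$\int_J|\rho|\,d\sigma\le C\min(1,|J|)\sup_J|p|+C\delta|J|.$$

Unless $0\in J$, we have $|p|=\omega_0$ at the left endpoint of $J$. Since $|p'|\le\delta$, the right side is then at most $C\int_J\omega_0$. The component containing $0$ adds at most $C|p(0)|$. Outside the components, $|\rho|\le C\omega_0$. Because

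$$\int_0^{t_f/\epsilon}\omega_0\,d\sigma\le(Lt_f+|s(0)|)/\eta$$

and $dt=\epsilon\,d\sigma$, (21) follows.

It remains to show that the discontinuous law (5) is stable under this residual. Put $\ell=\max(p,0)\mathbf 1_{\{y=0\}}$. Then $F_y=-p+\ell$, and $F_x$ is $\xi_x$ shortened by $\mu\ell$. Compare two trajectories of $\dot q=F(y,\xi)+\rho$ with $y\geq 0$ and equal initial states, and denote differences by $\Delta$.

Where the heights differ, the higher trajectory has $\ell=0$. Where they agree, $|\Delta\ell|\le|\Delta p|$. Thus, almost everywhere,

$$\frac{d}{dt}|\Delta y|+|\Delta\ell|\le|\Delta p|+|\Delta\rho|.$$

Since $F$ is a Lipschitz function of $(\xi,\ell)$,

$$\int_0^t|\Delta\dot q|\le C\int_0^t(|\Delta\xi|+|\Delta\rho|).\tag{22}$$

On bounded sets, (2) gives $|\Delta\xi(t)|\le C\int_0^t|\Delta\dot q|$.

These two estimates also construct $q^0$. For a continuous command, Skorokhod reflection [13] of $y(0)+\int\xi_y$ solves the normal part of (5), and integration gives the tangential part. Feeding the result through (2) defines a contraction on continuous commands over a short interval. The solution is global: since $F^\top(\xi-F)\ge0$, the energy bound of Section V-A holds with $\epsilon=0$.

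Finally, (21), (22) and Gronwall's inequality give (11). ∎

### D. Hopping limit (Proof of Theorem 2)

Take a compact neighborhood in $\mathcal H$ of the model trajectory. Suppose the robot is at rest on the wall with $(q,\xi)$ in this neighborhood. On bounded intervals of fast time, its free-flight velocity and acceleration differ from those of (7) by $O(\epsilon)$.

Since $Y''(0)>0$ and the zero at $T$ is simple, the robot leaves the wall and first returns at $T+O(\epsilon)$. The stopping impulse $P^0=-T\bar s+O(\epsilon)$ is interior to the friction cone, so stopping satisfies (4). The displacement is $\epsilon TG+O(\epsilon^2)$.

Extend $G$ off the wall independently of $y$, and repeat the construction. As long as it stays in the neighborhood, $\int_0^t(w-G)\,dt=O(\epsilon)$.

The state $X=(q,q_n,\dot q_n)$ satisfies an equation $\dot X=A_0(t,X)+A_1(X)w$, with $A_1$ smooth and $\dot X$ bounded. As in classical averaging [14], integration by parts gives $\int_0^tA_1(X)(w-G)\,dt=O(\epsilon)$. By Gronwall's inequality, $X$ stays within $O(\epsilon)$ of the model solution. The construction therefore continues to $t_f$.

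For uniqueness let $d=2$, and reflect so that $W_{xy}>0$ and $\xi_x>\mu p$. With $g_k$ defined as before, now of either sign,

$$[W(-k\mu,1)]_y=g_k/\det M,\qquad g_{-1}>0.\tag{23}$$

*The robot must take off.* Just after a state of rest, $s$ is close to $\xi$. So $(1,\mu)\cdot Mw$ increases strictly, because $\xi_x>\mu p$ and $(1,\mu)\cdot dR\ge0$. At any contact time in this short interval, it follows that $g_1u>0$. Either $u>0$ and $g_1>0$, or $u<0$. In both cases (23) gives $(W\,dR)_y\ge0$. The free normal acceleration is positive too. Hence $w_y>0$, and the robot is in flight, where the motion is unique.

*The landing must stop it.* Suppose the velocity $u$ after impact has sign $k\ne0$. The impulse is then $P=P_y(-k\mu,1)$ with $P_y>0$. It raises the normal velocity, so $g_k>0$ by (23). But $P=P^0+M(u,0)$, and therefore

$$0=(k,\mu)\cdot P=(k,\mu)\cdot P^0+g_k|u|>0,$$

a contradiction. ∎

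### E. MS property in contact (Proof of Theorem 3)

Theorem 1 gives the positive statements.

The property fails whenever $\mathcal H$ is nonempty. To see this, realize a hopping pair by $q_n(0)=q(0)$ and $\dot q_n(0)=\xi$. For a short time, both models stay on the wall and have continuous velocities. We have $G\neq0$ because $I-\phi(TW)\succ0$, and $|\xi_x-G_x|<\mu p$. In contrast, $u^*$ is either zero or at distance exactly $\mu p$ from $\xi_x$. The two models thus separate linearly in time, and Theorem 2 gives motions that follow the hopping model.

For (a), take a wall point with $\mu>\mu_H$, and reflect so that $W_{xy}>0$. If $\mu\le\mu_P$, choose $T$ with $\mu_T<\mu$. If $\mu>\mu_P$, choose any command with $\xi_x>\mu p>0$. In both cases Lemma 1 gives a hopping pair with $\xi_x>\mu p$, so the motion is unique on a short horizon.

For (b), let $j=W_{xy}/|W_{xy}|$ and $H=h(TW)$. Since $H/T\to W/2$ as $T\to0$, for small $T$ there is $\bar s=(\hat\mu j,-1)$ with $(H\bar s)_y=0$, and $\hat\mu\to\mu_P$. The command $\xi=(I+H)\bar s$ has $p=1$ and $Y(T)=0$. It tends to $\xi_0=(\mu_Pj,-1)$, for which

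$$(W\xi_0)_y=0,\qquad (W^2\xi_0)_y=W_{yy}\,j^\top W_{xx}j-|W_{xy}|^2>0.$$

Thus $Y'''<0$ on $[0,T]$ when $T$ is small. The strictly concave function $Y'$ vanishes at zero and has zero integral over $[0,T]$. It follows that $Y''(0)>0$, that $Y>0$ on $(0,T)$, and that $Y'(T)<0$.

Since $Y'(T)=T(W\bar s)_y$, the last inequality says $\hat\mu<\mu_P$. The pair lies in $\mathcal H$ for every $\mu>\hat\mu$. ∎

## VI. Consequences for Payload Handling

Throughout this section $d=2$. The numbers are evaluations of (7)–(10).

### A. Unknown orientation

Minimizing (10) over $\alpha$ gives the worst-case threshold $2\sqrt{\tilde\kappa}/(\tilde\kappa-1)$.

| $\kappa$ | $\tilde\kappa$ | least $\mu_P$ | least $\mu_H$ |
|---|---|---|---|
| 4 | 5.39 | 1.33 | 1.06 |
| 10 | 15.49 | 0.70 | 0.54 |
| 20 | 33.35 | 0.47 | 0.36 |

Taking $r=\kappa^{-1/2}$ shows that $\tilde\kappa/\kappa\to2$ as $\kappa\to\infty$. The last column is then asymptotically $1/\sqrt2$ times the one before it.

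### B. The payload becomes visible

A point payload adds a multiple of $I$ to $M$. This keeps $\alpha$ and lowers $\kappa$, so the empty arm has the lowest threshold.

Take constant principal masses of 1 and 10 kg, with $\tan\alpha=1/4$ and $\mu=0.65$. There is no Painlevé paradox, since $\mu_P\approx0.72$, but $\mu_H\approx0.54$. For the command $\xi_x\approx2.89p$, the empty arm hops with mean speed $2.35p$. A 1 kg payload gives $\tilde\kappa<11$ and $\mu_H>0.675$, so the loaded arm slides at $2.24p$. The difference remains at infinite gain.

The hopping state is also reached by an ordinary approach at the commanded velocity. Take a hopping pair with $W_{xy}>0$. Interpolation at the two eigenvalues gives $\phi(TW)=c_1I+c_2M$ with $c_1,c_2>0$, because $\phi(r)$ decreases and $r\phi(r)$ increases. Now $(1,\mu_T)\cdot\bar s=0$ and $(1,\mu_T)\cdot\xi>0$, so $(1,\mu_T)\cdot M\xi<0$. Also $(M\xi)_x>0$. The impulse $-M\xi$ is thus interior to the friction cone, and by Section V-D the first impact stops the robot.

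### C. Raising the threshold

If the wall direction is known, replace the input in (3) by $f_a=\operatorname{diag}(1,\chi)(\xi-w)/\epsilon$ with fixed $\chi>1$, and keep (2). Scaling $y$ by $\sqrt\chi$ restores (1)–(4), with friction coefficient $\mu\sqrt\chi$. The inverse inertia $\tilde W$ then has entries $W_{xx}$, $\sqrt\chi\,W_{xy}$ and $\chi W_{yy}$.

When $W_{xy}\neq0$, the matrix $h(T\tilde W)$ is a positive multiple of $\tilde W-\gamma I$, with $0<\gamma<\lambda_{\min}(\tilde W)\le W_{xx}$. The local threshold for $\mu$ therefore lies between $(1-\kappa/\chi)\mu_P$ and $\mu_P$. A large normal gain thus recovers almost the whole range below $\mu_P$, using only a bound on $\kappa$. The limit is the contact model with $\mu$ replaced by $\chi\mu$.

## VII. Conclusion

On a flat, rigid, inelastic wall, high-gain admittance control hides a planar robot when $\mu<\mu_*$, with the same $1/K$ rate as in free space. When $\mu>\mu_*$, there are motions in which the inertia reappears as an apparent friction coefficient, and no increase of the scalar gain removes it. In every dimension, absence of the Painlevé paradox is not enough to justify the inertia-free model.

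The borderline case $\mu=\mu_*$ and the exact threshold for $d\ge3$ are not determined here. Restitution, wall compliance and sampling are outside the model.

## References

[1] M. J. Kim, W. Lee, J. Y. Choi, G. Chung, K.-L. Han, I. S. Choi, C. Ott, and W. K. Chung, "A passivity-based nonlinear admittance control with application to powered upper-limb control under unknown environmental interactions," *IEEE/ASME Trans. Mechatronics*, vol. 24, 2019. arXiv:1904.08833.

[2] J. J. Moreau, "Unilateral contact and dry friction in finite freedom dynamics," in *Nonsmooth Mechanics and Applications*, Springer, 1988.

[3] D. E. Stewart, "Convergence of a time-stepping scheme for rigid-body dynamics and resolution of Painlevé's problem," *Arch. Ration. Mech. Anal.*, vol. 145, 1998.

[4] F. Génot and B. Brogliato, "New results on Painlevé paradoxes," *Eur. J. Mech. A/Solids*, vol. 18, 1999.

[5] A. R. Champneys and P. L. Várkonyi, "The Painlevé paradox in contact mechanics," *IMA J. Appl. Math.*, vol. 81, 2016. arXiv:1601.03545.

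[6] C. Liu, Z. Zhao, and B. Chen, "The bouncing motion appearing in a robotic system with unilateral constraint," *Nonlinear Dyn.*, vol. 49, 2007.

[7] R. I. Leine, B. Brogliato, and H. Nijmeijer, "Periodic motion and bifurcations induced by the Painlevé paradox," *Eur. J. Mech. A/Solids*, vol. 21, 2002.

[8] A. Nordmark, H. Dankowicz, and A. Champneys, "Friction-induced reverse chatter in rigid-body mechanisms with impacts," *IMA J. Appl. Math.*, vol. 76, 2011.

[9] R. Wetter and V. L. Popov, "The influence of system dynamics on the frictional resistance: insights from a discrete model," arXiv:1511.00162.

[10] M. Halm and M. Posa, "A quasi-static model and simulation approach for pushing, grasping, and jamming," arXiv:1902.03487.

[11] H. Cho and J. R. Barber, "Dynamic behavior and stability of simple frictional systems," *Math. Comput. Modelling*, vol. 28, pp. 37–53, 1998.

[12] P. Gidoni and F. Riva, "A vanishing inertia analysis for finite dimensional rate-independent systems with nonautonomous dissipation, and an application to soft crawlers," arXiv:2007.09069.

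[13] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory Probab. Appl.*, vol. 6, 1961.

[14] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.
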